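# Nearly Tight Bounds for k-Partite Set Cover with Bounded Set Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Set-Cover instances whose subsets have at most Δ elements and come divided into k classes, each consisting of pairwise disjoint subsets. Two theorems of Lovász bound the integrality gap of such an instance, one by $k/2$ and the other by $\ln\Delta+1$. We determine the curve that joins them. Let $\theta\in(0,1]$ solve $\theta e^{1-\theta}=\Delta^{-1/k}$, and let $\rho=\frac k2(1-\theta)^2$. We give a deterministic LP rounding algorithm with performance guarantee $\rho+2$. For $k=\Theta(\log\Delta)$ and large Δ this improves the earlier guarantees by a constant factor, for example from about $0.787\ln\Delta$ to about $0.488\ln\Delta$ at $k=2\ln\Delta$. For all $k\ge2$ and $\Delta\ge3$ we construct an integrality gap of $\rho-O(1+\Delta^{-1/k}\ln\ln\Delta)$. For fixed k and Δ we prove a hardness factor of the same form, whenever it exceeds 1, under the Unique Games Conjecture, a proof of which was recently announced.

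## 1 Introduction

An instance of the minimum set cover problem consists of a ground set of n elements and a family of subsets with non-negative weights. The task is to cover the ground set at minimum total weight. Let Δ be an upper bound on the cardinality of the subsets. We call the instance *k-partite* if the subsets are divided into k classes so that the subsets in each class are pairwise disjoint. The classes are part of the input.

A basic example is covering points of $\mathbb R^k$ by hyperplanes orthogonal to the coordinate axes, with one class for each axis. The general problem is equivalent to vertex cover in k-partite hypergraphs of maximum degree Δ.

Two classical bounds apply, both relative to the natural linear programming relaxation. The greedy algorithm has performance guarantee $\ln\Delta+1$ [9, 15, 6]. Lovász [14] proved a guarantee of $k/2$, and Aharoni, Holzman and Krivelevich [1] showed that it is tight for the relaxation when Δ is unrestricted.

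Saket and Sviridenko [23] considered the larger family of instances in which every element lies in at most k subsets. They observed that the classical guarantee $\min\{k,\ln\Delta+1\}$ has a corner, and they replaced it by the smooth function $(k-1)(1-\Delta^{-1/(k-1)})+1$. This function is asymptotically the integrality gap when $k=\Theta(\log\Delta)$. For k-partite instances, however, the minimum of their bound and $k/2$ has a corner of its own.

What is the right curve for k-partite instances? Equivalently, how large must the subsets be before the integrality gap can reach a given fraction of $k/2$? We have not seen this question raised before.

**Our Results.** For real $\Delta\ge1$ define $\theta=\theta(k,\Delta)\in(0,1]$ and $\rho(k,\Delta)$ by

$$\theta e^{1-\theta}=\Delta^{-1/k},\qquad \rho(k,\Delta)=\frac k2(1-\theta)^2. \tag{1}$$

We show that $\rho(k,\Delta)$ is the answer, up to an additive error of order

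$$\mathrm{err}(k,\Delta)=1+\Delta^{-1/k}\ln\ln\Delta .$$

This error is $o(\rho)$ whenever k and Δ both tend to infinity. Since $\ln\Delta=k(\theta-1-\ln\theta)$, we have

$$\frac{\partial\rho}{\partial\ln\Delta}=\theta\le\Delta^{-1/k}, \tag{2}$$

and therefore $\rho\le k(1-\Delta^{-1/k})\le\ln\Delta$. The function ρ is asymptotic to $k/2$ for $k\ll\ln\Delta$ and to $\ln\Delta$ for $k\gg\ln\Delta$.

**Approximation Algorithm.** In Section 2 we give a deterministic algorithm with performance guarantee $\rho(k,\Delta)+2$ for arbitrary weights. As in the proof of Lovász's theorem [14, 1], each class is rounded at its own threshold. We assign equally spaced thresholds to the classes in a uniformly random order, as in Latin hypercube sampling [16]. Elements that remain uncovered are handled by the repair step of [23].

Up to lower order terms, the best earlier guarantee that we know for $k=\Theta(\log\Delta)$ is the smaller of the bounds of [14] and [23]. The latter improved on Krivelevich [12] and Okun [20]. For every fixed value of $k/\ln\Delta$ and large Δ, our guarantee is smaller than both by a constant factor (see Figure 1).

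| $k/\ln\Delta$ | 1/2 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Lovász [14] | 0.250 | 0.500 | 1 | 2 | 4 |
| Saket and Sviridenko [23] | 0.432 | 0.632 | 0.787 | 0.885 | 0.940 |
| This work | 0.224 | 0.354 | 0.488 | 0.608 | 0.707 |

Fig. 1. Performance guarantees on k-partite instances, divided by $\ln\Delta$, as $\Delta\to\infty$.

**Integrality Gap.** In Section 3 we construct unweighted instances with at most Δ elements in total and with integrality gap $\rho(k,\Delta)-O(\mathrm{err}(k,\Delta))$. Together with the algorithm, this determines the exponential rate at which gap examples must grow. For fixed $r\in(0,1/2)$ and $k\to\infty$, the smallest ground set of a k-partite instance with gap at least $rk$ has size

$$\exp\Big(\big(-\ln(1-\sqrt{2r})-\sqrt{2r}+o(1)\big)k\Big).$$

The subsets and the fractional solution follow the example of [1]. The new ingredient is a distribution on elements under which every small collection of subsets misses enough probability mass. Its analysis rests on a volume inequality (Lemma 3).

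**Hardness of Approximation.** With no bound on Δ, Guruswami, Sachdeva and Saket [8] proved an NP-hardness factor of $\frac k2-1+\frac1{2k}-\varepsilon$ for $k\ge4$. They also proved a factor of $\frac k2-\varepsilon$ for $k\ge3$ under Khot's Unique Games Conjecture [10]. For general instances with subsets of size at most Δ, Trevisan [24] proved a factor of $\ln\Delta-O(\ln\ln\Delta)$.

In Section 4 we prove a hardness factor of $\rho(k,\Delta)-O(\mathrm{err}(k,\Delta))$ for fixed k and Δ, by a deterministic reduction from Unique Games. A recent preprint [21] gives a proof of the Unique Games Conjecture, and with it our bound assumes only P ≠ NP. We use nothing from [21] except this statement, so we keep the conjecture as an explicit hypothesis.

## 2 Approximation Algorithm

From now on we use the language of hypergraphs. The subsets are the *vertices* $v\in V=V_1\cup\dots\cup V_k$, with weights $w_v$. Each element of the ground set is identified with the *edge* $A\subseteq V$ formed by the subsets that contain it. Thus every edge is non-empty and has at most one vertex in each class $V_i$, and every vertex has degree at most Δ.

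In an unweighted instance we can pad every edge to size exactly k with new vertices of degree one. This changes neither the integral nor the fractional optimum, so our lower bounds also hold for k-uniform k-partite hypergraphs.

The linear programming relaxation is

$$\min\sum_{v\in V}w_vx_v\quad\text{subject to}\quad\sum_{v\in A}x_v\ge1\ \text{ for every edge }A,\qquad x\ge0. \tag{3}$$

Let $x^*$ be an optimal solution and let $LP^*$ be its value. With θ and ρ as in (1), put

$$\alpha=\rho+2-\theta,\qquad b_v=\min\{k,\lfloor k\alpha x_v^*\rfloor\}.$$

The algorithm draws a uniformly random permutation π of $[k]$. In its first stage it selects, for each i, every $v\in V_i$ with $b_v\ge\pi(i)$. In its second stage it selects a cheapest vertex from each edge that is still uncovered.

**Theorem 1.** *The expected weight of the resulting cover is at most $(\rho(k,\Delta)+2)LP^*$. A cover of at most this weight can be found in deterministic polynomial time.*

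*Proof.* The first stage selects v with probability $b_v/k\le\alpha x_v^*$, so its expected cost is at most $\alpha LP^*$.

We claim that the first stage misses a given edge A with probability at most $\theta/\Delta$. Let $b_i$ be the number $b_v$ of the vertex $v\in A\cap V_i$, and let $b_i=0$ if there is no such vertex. If some $b_i=k$, then A is always covered. Otherwise the constraint in (3) gives

$$\sum_{i=1}^kb_i\ge k\alpha-k=k(\rho+1-\theta). \tag{4}$$

Renumber the classes so that $b_1\le\dots\le b_k$, and reveal $\pi(k),\pi(k-1),\dots,\pi(1)$ in this order. Suppose that $\pi(j)>b_j$ for all $j>i$. Then i values remain available for $\pi(i)$, and they include all of $1,\dots,b_i$. Writing $y_+=\max\{y,0\}$, we obtain the classical formula for a Ferrers board (see [7]):

$$\Pr[A\text{ is missed}]=\prod_{i=1}^k\Big(1-\frac{b_i}{i}\Big)_+. \tag{5}$$

Let $D=\theta k$. Define $h(y)=y-1-\ln y$ for $y\ge1$, and $h(y)=0$ for $y\le1$. For every $b\ge0$,

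$$\Big(1-\frac bi\Big)_+\le\exp\Big(h\Big(\frac iD\Big)-\frac bD\Big). \tag{6}$$

For $i\le D$ this follows from $1-b/i\le e^{-b/i}$. For $i>D$ it follows from $\frac{i-b}{D}\le e^{(i-b)/D-1}$ after multiplying by $D/i$. Since h is non-decreasing,

$$\sum_{i=1}^kh\Big(\frac iD\Big)\le D\int_1^{1/\theta}h(y)\,dy+h\Big(\frac1\theta\Big)=\frac\rho\theta-\ln\Delta+\Big(\frac1\theta-1+\ln\theta\Big).$$

By (4), $\sum_ib_i/D\ge\rho/\theta+1/\theta-1$. Hence (5) is at most $\exp(\ln\theta-\ln\Delta)$, which proves the claim.

As in [23], the total weight available to the second stage satisfies

$$\sum_A\min_{v\in A}w_v\le\sum_A\sum_{v\in A}w_vx_v^*\le\Delta\cdot LP^*.$$

So the second stage costs at most $\theta LP^*$ in expectation. The two stages together cost at most $(\alpha+\theta)LP^*=(\rho+2)LP^*$.

To derandomize, charge the second stage separately for each missed edge, and fix $\pi^{-1}(1),\pi^{-1}(2),\dots$ by the method of conditional expectations. After j steps, the probability that an edge not yet covered will be missed is given by (5), applied to the remaining $k-j$ classes and the numbers $(b_v-j)_+$. All conditional expectations can therefore be computed in polynomial time. There is no need to compute α: as α varies, the vector $(b_v)_{v\in V}$ takes at most $k|V|+1$ values, and we can try them all. ∎

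## 3 Integrality Gap

Fix an integer $k\ge2$ and a real number $\Gamma>1$. The parameter Γ will equal the degree up to a factor polynomial in k. Put

$$D=k\,\theta(k,\Gamma),\qquad M=\frac{k-D}2,\qquad Z=\sum_{J\subseteq[k]}\frac{|J|!}{D^{|J|}}.$$

Then $\rho(k,\Gamma)=2M^2/k$. From $k!\le e\sqrt k\,(k/e)^k$ and (1) we get

$$1\le Z=\frac{k!}{D^k}\sum_{i=0}^k\frac{D^i}{i!}\le\frac{k!\,e^D}{D^k}\le e\sqrt k\,\Gamma. \tag{7}$$

A *cell* is a pair $c=(i,\ell)\in[k]^2$, where i is its class and ℓ is its level. A random *pattern* P is generated as follows.

1. Choose $J\subseteq[k]$ with probability $|J|!\,D^{-|J|}/Z$.
2. Choose independent uniform levels $\ell_i\in[k]$ for $i\in J$, and let $P=\{(i,\ell_i):i\in J\}$.

The pattern is *heavy* if $\sum_{i\in J}\ell_i\ge kM$. Heavy patterns are non-empty because $M>0$. Our instance will have the cells as its vertices and a sample of heavy patterns as its edges.

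**Theorem 2.** *There is an absolute constant C with the following property. For all integers $k\ge2$ and $\Delta\ge3$ there is an unweighted k-partite instance, with at most $k^2$ subsets and at most Δ elements, on which the integrality gap of (3) is at least $\rho(k,\Delta)-C\,\mathrm{err}(k,\Delta)$.*

We first check that a polynomial factor in the degree is affordable. We set $\rho(k,\Gamma)=0$ for $0<\Gamma\le1$.

**Lemma 1.** *Let $k\ge2$, $\Delta\ge3$ and $k'=\min\{k,\lceil\ln^3\Delta\rceil\}$, so that $k'\ge2$. For every constant $\kappa\ge1$,*

$$\rho\big(k',\Delta/(k')^\kappa\big)\ge\rho(k,\Delta)-O_\kappa(\mathrm{err}(k,\Delta)).$$

*Proof.* For $\Gamma\ge1$, the bound $\rho(k',\Gamma)\le\ln\Gamma$ gives $\theta(k',\Gamma)\ge1-\sqrt{2\ln\Gamma/k'}$. Integrating (2), we get

$$\rho(k',\Delta)\ge\ln\Delta-\tfrac{2\sqrt2}{3}\sqrt{\ln^3\Delta/k'}.$$

If $k'<k$, the right side is at least $\ln\Delta-1$. So in all cases $\rho(k',\Delta)\ge\rho(k,\Delta)-1$.

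Next, for $\Gamma\ge\Delta/(k')^\kappa$ we have $\Gamma^{-1/k'}\le e^\kappa\Delta^{-1/k}$. By (2), replacing Δ with $\Delta/(k')^\kappa$ lowers $\rho(k',\cdot)$ by at most $\kappa e^\kappa\Delta^{-1/k}\ln k'$. Finally, $\ln k'\le\ln2+3\ln\ln\Delta$. ∎

The next lemma is the main step in both lower bounds. The integrality gap needs it only for indicator functions, but Section 4 uses the general form.

**Lemma 2.** *If $g:[k]^2\to[0,1]$ has average value at least $1-M/k$, then*

$$\mathbb E\Big[\mathbf 1[P\text{ is heavy}]\prod_{c\in P}g(c)\Big]\ge\frac1Z .$$

We derive it from the following inequality.

**Lemma 3.** *Let $t_1,\dots,t_k\ge0$ and $D>0$. For $J\subseteq[k]$ define*

$$K_J=\Big\{y\in\prod_{i\in J}[0,t_i]\ :\ \sum_{i\in J}y_i\ge\sum_{i=1}^kt_i-D\Big\}.$$

*Let $\mathrm{vol}(K_J)$ be its $|J|$-dimensional volume, where $\mathrm{vol}(K_\emptyset)$ is 1 if $\sum_it_i\le D$ and 0 otherwise. Then*

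$$\sum_{J\subseteq[k]}\frac{|J|!}{D^{|J|}}\,\mathrm{vol}(K_J)\ge1 .$$

*Proof.* We may assume that $t_1\le\dots\le t_k$. For a finite set $X\subset(0,D)$, let $\mathrm{next}_X(s)$ be the smallest point of X larger than s, or ∞ if there is none. Define the *walk* of X by

$$s_0=0,\qquad s_i=\min\{s_{i-1}+t_i,\ \mathrm{next}_X(s_{i-1})\}\quad(1\le i\le k).$$

Step i is a *hit* if $s_i=\mathrm{next}_X(s_{i-1})$. The walk never jumps over a point of X, so the hits correspond bijectively to the points of X in $(0,s_k]$. Call X *good* if $s_k\le D$ and $X\subseteq(0,s_k]$.

Let $\xi_1,\dots,\xi_k$ be independent uniform points of $(0,D)$. They are almost surely distinct. Put $X_j=\{\xi_1,\dots,\xi_j\}$. We first show that

$$\Pr[X_j\text{ is good}]\le\frac{j!}{D^j}\sum_{|J|=j}\mathrm{vol}(K_J). \tag{8}$$

Suppose that $X_j$ is good, and let $J=\{i_1<\dots<i_j\}$ be its set of hits. Put $y_i=t_i-(s_i-s_{i-1})$ for $i\in J$. Every step $i\notin J$ has length $t_i$, so $s_k=\sum_{i=1}^kt_i-\sum_{i\in J}y_i$. Hence $y\in K_J$. The r-th smallest point of $X_j$ equals

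$$\sum_{i\le i_r}t_i-(y_{i_1}+\dots+y_{i_r}).$$

For fixed J, the sorted tuple of points is thus the image of y under a volume preserving affine map. The sorted tuple has density $j!/D^j$ on its support, and (8) follows.

It remains to show that almost surely one of $X_0,\dots,X_k$ is good, since summing (8) over j then proves the lemma. We use the following observation:

$$\text{if }s_k>D,\text{ then }X\subseteq(0,s_{k-1}]. \tag{9}$$

Indeed, in that case $\mathrm{next}_X(s_{k-1})\ge s_k>D$. The conclusion of (9) forces $|X|\le k-1$, so the walk of $X_k$ ends at or before D.

Let j be the least index for which the walk of $X_j$ ends at or before D. If $j=0$, then $X_0$ is good. Otherwise let s be the walk of $X=X_{j-1}$, and let $s'$ be the walk of $X_j$. Since $s_k>D$, there is an index $i_0$ with $s_{i_0-1}<\xi_j\le s_{i_0}$. The two walks agree before step $i_0$, and $s'_{i_0}=\xi_j$.

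We claim that $s'_i\ge s_{i-1}$ for all $i\ge i_0$. This holds for $i=i_0$. Suppose it holds for some i with $i_0\le i<k$. As $s'_i\ge\xi_j$, the point $\xi_j$ no longer affects the walk $s'$. Using $t_{i+1}\ge t_i$ and the monotonicity of $\mathrm{next}_X$, we get

$$s'_{i+1}=\min\{s'_i+t_{i+1},\ \mathrm{next}_X(s'_i)\}\ge\min\{s_{i-1}+t_i,\ \mathrm{next}_X(s_{i-1})\}=s_i .$$

This proves the claim. Therefore $s'_k\ge\max\{s_{k-1},\xi_j\}$, and (9) shows that $X_j$ is good. ∎

*Proof of Lemma 2.* For $z\in(0,1]$ put $g_i(z)=g(i,\lceil kz\rceil)$, and let $t_i=\int_0^1g_i$. The hypothesis says that $\sum_it_i\ge k-M=M+D$.

Generate the levels as $\ell_i=\lceil kz_i\rceil$, with the $z_i$ independent and uniform in $(0,1]$. The pattern is heavy whenever $\sum_{i\in J}z_i\ge M$. So the expectation in the lemma is at least

$$\frac1Z\sum_{J\subseteq[k]}\frac{|J|!}{D^{|J|}}\int_{(0,1]^J}\mathbf 1\Big[\sum_{i\in J}z_i\ge M\Big]\prod_{i\in J}g_i(z_i)\,dz .$$

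The map $z_i\mapsto y_i=\int_0^{z_i}g_i$ sends the measure $g_i(z_i)\,dz_i$ to Lebesgue measure on $[0,t_i]$, and it satisfies $y_i\le z_i$. If $y\in K_J$, then $\sum_{i\in J}z_i\ge\sum_{i\in J}y_i\ge M$. The integral indexed by J is therefore at least $\mathrm{vol}(K_J)$, and Lemma 3 applies. ∎

To turn a distribution into a hypergraph of small degree we use a standard sampling argument (compare [23, 24, 3]).

**Lemma 4.** *Let $|V|=N\ge2$ and $0<\gamma\le1$. Let A be a random subset of V with $|A|\le k$ and with $\Pr[v\in A]\le k/N$ for every v. Then there is a hypergraph on V, whose edges are non-empty sets in the support of A, such that:*

1. *It has at most $9N/\gamma$ edges and maximum degree at most $55k/\gamma$.*
2. *Every $F\subseteq V$ with $\Pr[\emptyset\ne A\subseteq F]\ge\gamma$ contains one of its edges.*

*Proof.* Take $m=\lceil8N/\gamma\rceil$ independent samples of A. For a fixed F as in item 2, the Chernoff bound shows that F contains at least $\gamma m/2$ non-empty samples, except with probability $e^{-\gamma m/8}\le e^{-N}$. So this holds for all such F, except with probability $(2/e)^N<0.55$.

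Let $d_0=\lceil54k/\gamma\rceil$. Delete every sample that has a vertex lying in at least $d_0$ other samples. The expected number of samples containing a given vertex is at most $9k/\gamma\le d_0/6$. A given sample is therefore deleted with probability at most $k(e/6)^{d_0}\le k/d_0\le\gamma/54$. By Markov's inequality, fewer than $\gamma m/2$ samples are deleted, except with probability $1/27$.

With positive probability both events hold, and then the remaining non-empty samples form the required hypergraph. ∎

*Proof of Theorem 2.* First consider any $k\ge2$ and $\Gamma>1$. Let $V=[k]^2$. Let $A=P$ if P is heavy, and $A=\emptyset$ otherwise. Each cell lies in A with probability at most $1/k=k/|V|$. Lemma 4 with $\gamma=1/Z$ gives a k-partite hypergraph, and by (7) it has at most $9k^2Z\le k^8\Gamma$ edges.

The complement of any set of at most $kM$ cells has density at least $1-M/k$. By Lemmas 2 and 4 this complement contains an edge. Hence every cover has more than $kM$ vertices.

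On the other hand, all edges are heavy, so $x_{(i,\ell)}=\ell/(kM)$ is feasible for (3). Its value is $k(k+1)/(2M)$. The integrality gap is therefore at least

$$\frac{2M^2}{k+1}=\frac k{k+1}\,\rho(k,\Gamma)\ge\rho(k,\Gamma)-\frac12 .$$

Now let k and Δ be given. Use this construction with the number $k'$ of Lemma 1 and with $\Gamma=\Delta/(k')^8$, leaving the other $k-k'$ classes empty. Lemma 1 gives the stated bound. If $\Gamma\le1$, then Lemma 1 shows that $\rho(k,\Delta)=O(\mathrm{err}(k,\Delta))$, and there is nothing to prove. ∎

## 4 Hardness of Approximation

In this section we prove the following theorem.

**Theorem 3.** *Assume the Unique Games Conjecture. There is an absolute constant C with the following property. Let $k\ge2$ and $\Delta\ge3$ be fixed integers for which $\rho(k,\Delta)-C\,\mathrm{err}(k,\Delta)>1$. Then it is NP-hard to approximate unweighted k-partite Set-Cover, with subsets of size at most Δ, within a factor of $\rho(k,\Delta)-C\,\mathrm{err}(k,\Delta)$.*

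Integrality gaps for covering problems were converted into reductions from Unique Games in [13, 8], without a bound on the degree. To bound the degree we must count the edges that a small set of vertices misses. We do this with pairwise independent distributions, following Austrin and Mossel [4]. We then sparsify a gadget of constant size and connect its copies through expanders, as in the degree reduction of [17].

Section 4.1 collects the tools. Section 4.2 gives the reduction, and Section 4.3 proves the analytic lemma that it uses.

### 4.1 Unique Games and Other Tools

**Definition 1.** *An instance of Unique Games consists of a bipartite multigraph $(U,W,E)$ and a permutation $\pi_e$ of $[R]$ for each $e\in E$. We call the members of E constraints. A labeling $\sigma:U\cup W\to[R]$ satisfies $e=(u,w)$ if $\pi_e(\sigma(w))=\sigma(u)$. The value of the instance is the largest fraction of constraints that a labeling satisfies.*

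The Unique Games Conjecture [10, 21] states that for every $\zeta\in(0,1/2)$ there is an R for which it is NP-hard to distinguish the following cases.

YES CASE: The value is at least $1-\zeta$.

NO CASE: The value is at most ζ.

By Khot and Regev [11, Section 3], we may assume that all vertices of U have the same degree. We may further assume that this degree is a constant $d=d(\zeta)$. To see this, replace each $u\in U$ by one new vertex for every d-tuple of constraints at u, incident to copies of these d constraints. This preserves the YES case.

In the NO case, fix a labeling of W and say that $e=(u,w)$ votes for $\pi_e(\sigma(w))$. Two independent random constraints at a random u vote alike with probability at most ζ. At a new vertex, the square of the satisfied fraction is at most the fraction of ordered pairs of its constraints that vote alike. So the new value is at most $\sqrt{\zeta+1/d}$, and it suffices to start from a smaller ζ.

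We use two further known results.

**Fact 1** (Ramachandra and Natarajan [22, Theorem 2.2]). *If $0\le p_1\le\dots\le p_j\le1$ and $p_1+\dots+p_{j-1}\ge1$, then there are pairwise independent events with probabilities $p_1,\dots,p_j$ whose union has probability 1.*

**Fact 2** (powers of explicit expanders; see [2, Chapter 21]). *For every $\lambda\in(0,1/2)$ there is an integer $q\le\lambda^{-O(1)}$ with the following property. For every N one can construct, in time polynomial in N, a q-regular multigraph on N vertices whose non-trivial normalized eigenvalues have absolute value at most λ.*

For an integer $Q\ge2$, let T be the random walk on the path $1,\dots,Q$ that moves to each existing neighbor with probability $1/4$ and otherwise stays in place. It is symmetric, and its non-trivial eigenvalues lie in $[0,1-\eta]$ for some $\eta=\eta(Q)>0$. We also write T for the operator on functions $f:[Q]^R\to\mathbb R$ that applies one step of the walk independently in every coordinate.

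Let $\mathbb E_af$ be the average of f over coordinate a, and let $\mathrm{Inf}_a(f)=\|f-\mathbb E_af\|_2^2$, both under the uniform measure. Expanding in a product eigenbasis shows that every $f:[Q]^R\to[0,1]$ satisfies

$$\sum_{a=1}^R\mathrm{Inf}_a(Tf)\le\max_{j\ge1}\,j(1-\eta)^{2j}\le1/\eta. \tag{10}$$

**Lemma 5.** *Let $j\le k$, and let μ be a distribution on $[Q]^j$ whose coordinates are uniform and pairwise independent. Let $x^1,\dots,x^j\in[Q]^R$ be the rows of a matrix whose R columns are independent samples from μ. Let $f_1,\dots,f_j:[Q]^R\to[0,1]$. Suppose that $\max_a\mathrm{Inf}_a(Tf_i)\le\tau$ for all but at most one index i. Then*

$$\Big|\,\mathbb E\prod_{i}Tf_i(x^i)-\prod_i\mathbb Ef_i\,\Big|\le\frac{2^{k+1}\sqrt\tau}{\eta}.$$

### 4.2 Reduction to Set-Cover

Fix $k\ge2$ and $\Gamma>1$ with $\rho(k,\Gamma)>6$. We will prove a hardness factor of $\rho(k,\Gamma)-5$ for k-partite hypergraphs of degree at most $k^\kappa\Gamma$, where κ is an absolute constant. Theorem 3 then follows from Lemma 1, by applying this statement to $k'$ and $\Gamma=\Delta/(k')^\kappa$.

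Let D, M, Z and the random pattern P be as in Section 3. Since $M\le k/2$, we have $M\ge\rho(k,\Gamma)>6$. We choose the remaining parameters in the following order.

- Let $Q=\lfloor kM\rfloor-k$, so that $Q\ge k(M-2)\ge k+1$. Let $\eta=\eta(Q)$.
- Let $\lambda=1/(2k^3)$, and let $q=k^{O(1)}$ be given by Fact 2.
- Define τ by $(k+1)2^{k+1}\sqrt\tau/\eta=1/(4Z)$.
- Choose $\zeta>0$ smaller than both $1/(2qQ)$ and $\eta\tau^2/(4k^4)$. Let R and d be the corresponding constants of Section 4.1.

Consider a heavy pattern P. If we omit its largest level, the other levels still sum to at least $kM-k\ge Q$. So Fact 1 gives pairwise independent events, one of probability $\ell/Q$ for each cell $(i,\ell)\in P$, at least one of which always occurs. Given these events, choose a value for each cell independently. The value is uniform in $\{1,\dots,\ell\}$ if the event of the cell occurs, and uniform in $\{\ell+1,\dots,Q\}$ otherwise.

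This defines a distribution $\mu_P$ on $[Q]^P$ with uniform and pairwise independent coordinates. In every outcome, some cell receives a value that is at most its level.

**The gadget.** Let $V_0=[k]^2\times[Q]^R\times[dq]$. Define a random set $A\subseteq V_0$ as follows.

1. Draw a pattern P. If it is not heavy, let $A=\emptyset$ and stop.
2. Draw rows $x^c\in[Q]^R$ for $c\in P$, using R independent columns from $\mu_P$.
3. Independently for each $c\in P$, obtain $y^c$ from $x^c$ by one step of T in every coordinate, and choose $b_c\in[dq]$ uniformly.
4. Let $A=\{(c,y^c,b_c):c\in P\}$.

Each point of $V_0$ lies in A with probability at most $k/|V_0|$. Let G be the hypergraph given by Lemma 4 with $\gamma=1/(4Z)$. Its maximum degree is at most $220kZ$. It does not depend on the input, so it can be built into the reduction. Since T changes a value by at most 1, G has the following property:

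$$\text{for every }a\in[R],\text{ every edge of }G\text{ contains a point }((i,\ell),y,b)\text{ with }y_a\le\ell+1. \tag{11}$$

**The subsets.** Given an instance $(U,W,E)$ of Unique Games, our vertex set is

$$V=[k]^2\times[Q]^R\times E.$$

The class of the vertex $((i,\ell),x,e')$ is i.

**The ground set.** For each $w\in W$, place an expander from Fact 2 on the set of constraints at w. Write $e\sim e'$ for adjacency in these expanders, always counted with multiplicity.

For each $u\in U$ there are exactly $dq$ pairs $(e,e')$ such that e is a constraint at u and $e'\sim e$. Number these pairs by $[dq]$. Define $\phi_u:V_0\to V$ by

$$\phi_u(c,y,b)=(c,\ y\circ\pi_e,\ e'),$$

where $(e,e')$ is the b-th pair of u and $(y\circ\pi_e)_a=y_{\pi_e(a)}$. The edges of our instance are the images of the edges of G under all the maps $\phi_u$.

The instance is k-partite and can be constructed in polynomial time. Each vertex has exactly q preimages under all the maps $\phi_u$ together. By (7), its degree is at most $220qkZ\le k^\kappa\Gamma$ for an absolute constant κ. In particular, the degree bound does not depend on ζ, R or d.

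**YES Case.** Let σ satisfy at least a $1-\zeta$ fraction of the constraints. Call $e'$ *spoiled* if $e'\sim e$ for some violated constraint e. At most a $q\zeta$ fraction of the constraints are spoiled. Select the vertex $((i,\ell),x,e')$, where $e'$ is a constraint at w, if $e'$ is spoiled or if $x_{\sigma(w)}\le\ell+1$.

Consider the image of an edge of G under $\phi_u$. By (11), this edge of G contains a point $((i,\ell),y,b)$ with $y_{\sigma(u)}\le\ell+1$. Let $(e,e')$ be the b-th pair of u, with $e=(u,w)$. If e is violated, then $e'$ is spoiled. Otherwise $(y\circ\pi_e)_{\sigma(w)}=y_{\sigma(u)}\le\ell+1$. In both cases the image of the point is selected.

The selected vertices therefore form a cover. Its density in V is at most

$$\frac{k+3}{2Q}+q\zeta\le\frac{k+4}{2Q}. \tag{12}$$

**NO Case.** We show that every $F\subseteq V$ of density at least $1-M/k+2/k^2$ contains an edge.

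Let $F_{c,w}(x)$ be the fraction of the constraints $e'$ at w for which $(c,x,e')\in F$. Let $F'_{c,e}(x)$ be the same fraction among the neighbors $e'\sim e$. For $u\in U$ and a cell c, define

$$f_{u,c}(y)=\mathbb E_{e=(u,w)}F_{c,w}(y\circ\pi_e),\qquad f'_{u,c}(y)=\mathbb E_{e=(u,w)}F'_{c,e}(y\circ\pi_e),$$

where e is a uniformly random constraint at u. Thus $f'_{u,c}(y)$ is the fraction of $b\in[dq]$ with $\phi_u(c,y,b)\in F$. Put

$$r_{u,c}=|f_{u,c}-f'_{u,c}|,\qquad\beta_{u,c}=\mathbb Ef_{u,c},\qquad\delta_{u,c}=\mathbb Er_{u,c},\qquad g_u(c)=(\beta_{u,c}-2k\delta_{u,c})_+ .$$

A random constraint at a random u is uniform in E. Hence the average of $\beta_{u,c}$ over u and c is the density of F. For fixed c, x and w, the eigenvalue bound shows that the mean of $(F'_{c,e}(x)-F_{c,w}(x))^2$ over the constraints e at w is at most $\lambda^2$. Hence the average of $\delta_{u,c}$ is at most λ. As $2k\lambda=1/k^2$, we obtain

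$$\mathbb E_{u,c}\,g_u(c)\ge1-\frac Mk+\frac1{k^2}. \tag{13}$$

Call u *influential* if $\mathrm{Inf}_a(Tf_{u,c})>\tau$ for some a and c. We claim that at most a $1/k^2$ fraction of U is influential. Suppose otherwise, and label each influential u by such a coordinate a. For $w\in W$ let

$$\Lambda(w)=\{a':\mathrm{Inf}_{a'}(TF_{c,w})\ge\tau/2\text{ for some cell }c\}.$$

By (10), $|\Lambda(w)|\le2k^2/(\eta\tau)$. Label w by a uniformly random member of $\Lambda(w)$, and give all remaining vertices arbitrary labels. Influences are convex, so for an influential u with witnesses a and c,

$$\tau<\mathbb E_{e=(u,w)}\,\mathrm{Inf}_{\pi_e^{-1}(a)}(TF_{c,w}).$$

Influences are also at most 1, so $\pi_e^{-1}(a)\in\Lambda(w)$ for at least a $\tau/2$ fraction of the constraints at u. The expected fraction of satisfied constraints is then at least

$$\frac1{k^2}\cdot\frac\tau2\cdot\frac{\eta\tau}{2k^2}>\zeta.$$

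This contradiction proves the claim.

By the claim and (13), there is a vertex u that is not influential and for which $g_u$ has average at least $1-M/k$. We fix this u and omit it from the subscripts of $f,f',r,\beta,\delta$ and g. We show that for every heavy pattern P,

$$\Pr[\phi_u(A)\subseteq F\mid P]\ge\frac12\prod_{c\in P}g(c)-\frac1{4Z}. \tag{14}$$

This is trivial if $g(c)=0$ for some $c\in P$. So assume that $\delta_c<\beta_c/(2k)$ for all $c\in P$. The left side of (14) equals $\mathbb E\prod_{c\in P}Tf'_c(x^c)$. Since $Tf'_c\ge(Tf_c-Tr_c)_+$, we have the pointwise inequality

$$\prod_{c\in P}Tf'_c(x^c)\ge\prod_{c\in P}Tf_c(x^c)-\sum_{c\in P}Tr_c(x^c)\prod_{c'\in P\setminus\{c\}}Tf_{c'}(x^{c'}).$$

The right side consists of at most $k+1$ products. Lemma 5 applies to each of them, with $r_c$ as the one exceptional function. By the choice of τ, the left side of (14) is at least

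$$\prod_{c\in P}\beta_c-\sum_{c\in P}\delta_c\prod_{c'\in P\setminus\{c\}}\beta_{c'}-\frac1{4Z}\ \ge\ \frac12\prod_{c\in P}\beta_c-\frac1{4Z}.$$

Since $\beta_c\ge g(c)$, this proves (14).

Now average (14) over P and apply Lemma 2. This gives

$$\Pr[\emptyset\ne A\subseteq\phi_u^{-1}(F)]\ge\frac1{2Z}-\frac1{4Z}=\frac1{4Z}.$$

By the choice of G, the set $\phi_u^{-1}(F)$ contains an edge of G. Hence F contains an edge of our instance.

Every cover in the NO case therefore has density greater than $M/k-2/k^2\ge(M-1)/k$. Comparing with (12), and using $Q\ge k(M-2)$ and $M\le k/2$, we find that the ratio between the two cases exceeds

$$\frac{2(M-1)(M-2)}{k+4}\ge\frac{2M^2-6M}{k+4}\ge\frac k{k+4}\,\rho(k,\Gamma)-3\ge\rho(k,\Gamma)-5 .$$

This completes the proof of Theorem 3. ∎

### 4.3 Proof of Lemma 5

The lemma is a simple case of Mossel's invariance principle [18]. We give a direct replacement argument in the style of [19, 5].

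Put $\psi_i=Tf_i$. For $a=1,\dots,R$ in turn, replace column a of the matrix by a column of fully independent uniform values. After the last replacement, the expectation of $\prod_i\psi_i(x^i)$ is $\prod_i\mathbb Ef_i$. At every stage the rows are uniform and pairwise independent.

To analyze step a, write $\psi_i=\mathbb E_a\psi_i+L_a\psi_i$, where $L_a\psi_i=\psi_i-\mathbb E_a\psi_i$. Expand the product into at most $2^k$ terms. Each term is indexed by the set I of indices that contribute the factor $L_a\psi_i$.

If $|I|\le2$, the term depends on at most two entries of column a. By pairwise independence, the replacement does not change its expectation.

If $|I|\ge3$, fix distinct $i_1,i_2,i_3\in I$, independently of a, such that $i_1$ is not the exceptional index. All factors of the term are bounded by 1 in absolute value. We apply the Cauchy–Schwarz inequality and use the independence of rows $i_2$ and $i_3$. Both before and after the replacement, the expectation of the term has absolute value at most

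$$\|L_a\psi_{i_1}\|_2\,\|L_a\psi_{i_2}\|_2\,\|L_a\psi_{i_3}\|_2\le\sqrt{\tau\,\mathrm{Inf}_a(\psi_{i_2})\,\mathrm{Inf}_a(\psi_{i_3})}.$$

By the Cauchy–Schwarz inequality and (10), the sum of these bounds over a is at most $\sqrt\tau/\eta$. Summing over I, and over the two distributions at each step, gives the bound $2^{k+1}\sqrt\tau/\eta$. ∎

### 4.4 Limitations of the bounds

Our upper and lower bounds differ by $O(\mathrm{err}(k,\Delta))$. For large Δ this is an absolute constant when $k\le\ln\Delta/\ln\ln\ln\Delta$, and it is $O(\ln\ln\Delta)$ in general. The non-constant part comes from the factors polynomial in k that we lose in the degree. We do not know whether the true threshold has a second order term of this size when $k=\Theta(\log\Delta)$. Because of the additive 2 in Theorem 1, the earlier guarantees can also be slightly better than ours outside this range, and for small parameters.

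Theorems 1 and 2 allow k and Δ to grow with the input, whereas Theorem 3 treats them as constants. In particular, Theorem 3 does not cover the setting of the hardness result of [23], where Δ is polynomial in n. It remains open whether the factor $(1-o(1))\rho(k,n)$ is hard to achieve on k-partite instances with n elements and $k=\Theta(\log n)$.
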